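# Democratic Representations of Typical Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A redundant frame represents every unit-norm signal by $N$ coefficients of size $O(1/\sqrt N)$ if it satisfies an uncertainty principle (UP) for supports of size proportional to $N$. Many structured frames violate this condition, yet structured frames perform well on random signals. We ask how much of the UP a typical signal needs. We prove that supports of size $\log N$ suffice and that this order is optimal. More generally, we bound the average peak of an arbitrary Parseval frame by a dimension-free index that counts disjoint violations of the UP. A converse shows that this index characterizes the frames whose average peak stays bounded under small perturbations. The results cover real and complex frames, require no incoherence, and come with a fast truncation algorithm.

## 1. Introduction

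Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $D\in\mathbb F^{M\times N}$ have rank $M<N$. We study the problem
$$
(\mathrm P_\infty)\qquad \text{minimize }\|x\|_\infty\quad\text{subject to }Dx=y,
$$
whose optimal value $\|y\|_D$ is a norm of the signal $y$. Studer, Goldstein, Yin, and Baraniuk [1] call its solutions *democratic representations* when the energy of $y$ is spread evenly over their entries. They measure a frame by its upper democracy constant
$$
K_{\mathrm u}=\sqrt N\max_{\|y\|_2=1}\|y\|_D .
$$

The theory in [1] concerns the worst signal and assumes a UP for supports of size proportional to $N$. The experiments in [1] use random signals, and they show small peaks for Fourier and equiangular frames, for which no such UP is established. This leads to our question: *how much of the UP is needed for a typical signal to have a democratic representation?*

### 1.1. Application Examples

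*Peak-to-average power ratio (PAPR) reduction.* In OFDM with tone reservation, $D$ consists of the rows of a Fourier matrix that carry data. The frame is fixed by the system design and the data are random, so the peak of a typical signal is the relevant quantity.

*Vector quantization.* Coefficients with a small peak can be quantized with few bits each [2]. For a random source, one would like to obtain them from an explicit frame with a fast transform.

### 1.2. What About Worst-Case Signals?

Worst-case bounds cannot answer our question. For tone reservation, $K_{\mathrm u}$ is unbounded whenever the data tones have positive density [5]. For $D=[I\;F]/\sqrt2$, where $F$ is the unitary Fourier matrix and $M$ is a square, the Dirac comb gives $K_{\mathrm u}\ge M^{1/4}$. We will see that typical signals have bounded level in this frame, and also for explicit choices of reserved tones.

### 1.3. Relevant Prior Art

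Frames with bounded $K_{\mathrm u}$ exist at every redundancy greater than one [3, 4]. Lyubarskii and Vershynin [2] showed that a Parseval frame whose $k$-column submatrices have norm at most $\eta<1$ satisfies
$$
K_{\mathrm u}\le \frac1{1-\eta}\sqrt{\frac Nk}. \tag{1}
$$
Reference [1] improves (1) by a factor $\eta$. For a typical signal and bounded redundancy, the least-squares representation gives a level of order $\sqrt{\log N}$. Sharp transitions for random signals were observed numerically in [1, 6].

The closest average-case results for deterministic matrices assume small inner products between columns. Random submatrices are well conditioned when the coherence is an inverse power of $\log N$ [7, 8]. Universality has been proved under entrywise delocalization conditions for strongly convex regression [9], first-order methods [10], and basis pursuit [11]. We know of no earlier result that derives a bounded typical level from a UP with $k=o(N)$.

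Our algorithm uses the truncation step of [2], and its analysis uses the Maurey–Pisier inequality [12]. The form of our index is modeled on the formula for the maximum of independent Gaussians with unequal variances (see [16]).

### 1.4. Contributions

At bounded redundancy, we show that $\sqrt{N/k}$ in (1) becomes $1+\sqrt{(\log N)/k}$ for typical signals, and that this is sharp. The result follows from an upper bound valid for every Parseval frame. We prove a matching converse for perturbed frames and for stable encoders. The main new step is to run the contraction argument of [2] in a neighborhood of each coordinate and to control all remaining coordinates by Gaussian concentration.

### 1.5. Notation

We write $\|\cdot\|$ for the spectral norm and $\lambda=N/M$ for the redundancy. The matrix $D_S$ consists of the columns indexed by $S$. The vector $u_S$ is $u$ with its entries outside $S$ set to zero, and $[u]_l$ is the $l$th entry of $u$. A standard Gaussian vector has independent entries of unit variance, circularly symmetric if $\mathbb F=\mathbb C$. The letters $c$ and $C$ denote positive absolute constants.

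### 1.6. Organization of the Paper

Sections 2 and 3 contain the definitions, and Section 4 states the main results. Section 5 gives examples, Section 6 describes the algorithm, and Section 7 concludes. The longer proofs are in the appendices.

## 2. Frames and Defects of the Uncertainty Principle

Unless stated otherwise, $D$ is a *Parseval frame*, meaning that $DD^H=I$. Then $P=D^HD$ and $Q=I-P$ are orthogonal projections.

**Definition 1 (Uncertainty principle [2]).** The frame $D$ satisfies $\mathrm{UP}(\eta,k)$ if $\|D_S\|\le\eta$ whenever $|S|\le k$.

In [1, 2], the integer $k$ is written as $\delta N$. To treat arbitrary frames, we count the places where the UP fails.

**Definition 2 (Defect index).** Let $0<\eta<1$. A set $S$ is an *$\eta$-defect* if $\|D_S\|>\eta$. Let $n_\eta(k)$ be the largest number of pairwise disjoint $\eta$-defects of size at most $k$. The *defect index* of $D$ is
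$$
\Theta_\eta(D)=\max_{k\ge1}\sqrt{\frac{\log(1+n_\eta(k))}{k}} .
$$

A bounded index thus allows exponentially many disjoint defects of each size. If $D$ satisfies $\mathrm{UP}(\eta,k)$, then $n_\eta$ vanishes up to $k$, and so
$$
\Theta_\eta(D)^2\le k^{-1}\log(1+N/k). \tag{2}
$$

## 3. The Typical Democracy Constant

**Definition 3 (Typical democracy constant).** We set $K_{\mathrm t}(D)=\sqrt N\,\mathbb E\|y\|_D$, where $y$ is uniform on the unit sphere of $\mathbb F^M$.

From now on, $y$ is standard Gaussian unless stated otherwise, and $w(D)=\mathbb E\|y\|_D$. Since $\sqrt{M/2}\le\mathbb E\|y\|_2\le\sqrt M$, we have
$$
\sqrt\lambda\,w(D)\le K_{\mathrm t}(D)\le\sqrt{2\lambda}\,w(D). \tag{3}
$$
By duality, $w(D)$ is the Gaussian width of the section of the $\ell_1$ unit ball by the range of $D^H$. Our results are therefore also statements about mean widths of such sections.

## 4. Main Results

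Throughout, we write $\gamma=1-\eta$.

### 4.1. Upper Bound on $K_{\mathrm t}$

The first result holds for every Parseval frame (see Appendix B for the proof).

**Theorem 1 (Typical democracy bound).** *For every Parseval frame $D$ and every $\eta\in(0,1)$,*
$$
w(D)\le\frac{C}{\gamma}\bigl(1+\Theta_\eta(D)\bigr).
$$

The dimensions enter only through the index. Combining the theorem with (2) and (3) gives the typical-case counterpart of (1).

**Corollary 2 (Logarithmic UP).** *If $D$ satisfies $\mathrm{UP}(\eta,k)$, then*
$$
K_{\mathrm t}(D)\le\frac{C\sqrt\lambda}{1-\eta}\left(1+\sqrt{\frac{\log N}{k}}\right).
$$

At bounded redundancy, a UP for supports of size $\log N$ is therefore enough. Section 5.3 shows that no smaller order is enough.

### 4.2. Lower Bound on $K_{\mathrm t}$

The index is also an obstruction (see Appendix C for the proof).

**Theorem 3 (Converse).** *Let $D$ be a Parseval frame, let $3/4\le\eta<1$, and put*
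$$
\Lambda=c\,\Theta_\eta(D)/\sqrt{\log(e/\gamma)} .
$$

*(i) There is a Parseval frame $D'$ with $\|D'-D\|\le3\sqrt\gamma$ and $w(D')\ge\Lambda$.*

*(ii) Every map $y\mapsto x(y)$ with $Dx(y)=y$ and Euclidean Lipschitz constant at most $c/\sqrt\gamma$ satisfies $\mathbb E\|x(y)\|_\infty\ge\Lambda$.*

Theorems 1 and 3 together give a necessary and sufficient condition.

**Corollary 4 (Characterization).** *For a family $\mathcal D$ of Parseval frames of bounded redundancy, the following are equivalent.*

*(a) For some $\eta<1$, the index $\Theta_\eta$ is bounded on $\mathcal D$.*

*(b) For some $\rho>0$, the constant $K_{\mathrm t}$ is bounded on the set of Parseval frames within spectral distance $\rho$ of a member of $\mathcal D$.*

*Proof.* Assume (a) and take $\rho=\gamma/2$. If $\|D'-D\|\le\rho$, then every $(\eta+\rho)$-defect of $D'$ is an $\eta$-defect of $D$. Theorem 1 gives (b). Conversely, assume (b) and apply Theorem 3(i) with $\eta\ge3/4$ chosen so that $3\sqrt\gamma\le\rho$. ∎

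### 4.3. PAPR Properties and Other Signal Models

Let $\dot x$ solve $(\mathrm P_\infty)$. Its PAPR is $N\|\dot x\|_\infty^2/\|\dot x\|_2^2$, and its power increase over least squares is $\|\dot x\|_2^2/\|y\|_2^2$. Both are at least one, and their product is $N\|y\|_D^2/\|y\|_2^2$. Our upper bounds therefore control both quantities for typical signals.

The upper bounds extend to non-Gaussian signals. Suppose that $\mathbb E e^{\operatorname{Re}\langle z,v\rangle}\le e^{L^2\|v\|_2^2/2}$ for all $v$. Talagrand's comparison theorem [14] says that the expectation of any norm of $z$ is at most $CL$ times its Gaussian expectation. Hence $\mathbb E\|z\|_D\le CL\,w(D)$. This covers independent QAM and PSK symbols.

They also extend to a frame with $DD^H\succeq AI$. The frame $\tilde D=(DD^H)^{-1/2}D$ is Parseval, with $\|\tilde D_S\|\le\|D_S\|/\sqrt A$. The Gaussian expectation of a norm increases with the covariance, so $w(D)\le w(\tilde D)/\sqrt A$. A UP with $\eta^2<A$ thus suffices.

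## 5. Frames that Are Democratic for Typical Signals

In the examples below, $F$ is a unitary Fourier matrix, or a normalized Hadamard matrix in the real case. If $F$ has order $m$, then a submatrix with at most $k$ rows and columns in total has norm at most $k/(2\sqrt m)$.

### 5.1. Incoherent Frames

Suppose that the columns $d_i$ have equal norms, and let $\mu=\max_{i\ne j}|\langle d_i,d_j\rangle|$. Gershgorin's theorem gives $\|D_S\|^2\le\lambda^{-1}+(|S|-1)\mu$. Corollary 2 with $\eta^2=(1+\lambda^{-1})/2$ then yields
$$
K_{\mathrm t}(D)\le C_\lambda\bigl(1+\sqrt{\mu\log N}\bigr),
$$
where $C_\lambda$ is bounded for $\lambda$ in compact subsets of $(1,\infty)$.

In this range, $K_{\mathrm t}$ is bounded for all equiangular Parseval frames and all unions of mutually unbiased bases. The same holds for tone reservation with $N\equiv1\pmod d$ prime and $d$ fixed, if the reserved tones are the nonzero $d$th power residues. In that case Gauss sums give $\mu\le N^{-1/2}$.

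### 5.2. Coherent Frames

The frame $[I\;I\;F]/\sqrt3$ has repeated columns. Nevertheless,
$$
\|D_S\|^2\le\tfrac23\bigl(1+|S|/(2\sqrt M)\bigr)\le\tfrac56\qquad\text{for }|S|\le\sqrt M/2,
$$
so $K_{\mathrm t}$ is bounded.

Next, fix $0<t\le1/2$ and let $D=[\sqrt{1-t^2}\,I\;\;tF]$. Then $\|D_S\|^2\le1-t^2/2$ for $|S|\le t\sqrt M$, so $K_{\mathrm t}$ is again bounded. For $\eta<\sqrt{1-t^2}$, however, $\Theta_\eta\ge\sqrt{\log M}$. One therefore cannot take $D'=D$ in Theorem 3(i).

### 5.3. Sharpness of the Logarithm

Let $1\le k\le m$. Let $D_1$ be the direct sum of $m$ copies of the row $(1,\dots,1)/\sqrt{2k}$ of length $2k$. Let $D_2=[I\;F]/\sqrt2$ have $km$ rows. The frame $D=D_1\oplus D_2$ has $N=4km$ columns and redundancy at most $4$, and it satisfies $\mathrm{UP}(\sqrt3/2,k)$.

Any representation of $y$ has $\|x\|_\infty\ge\max_{i\le m}|y_i|/\sqrt{2k}$. Since $N\le4m^2$, it follows that
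$$
K_{\mathrm t}(D)\ge c\sqrt{(\log N)/k}.
$$

## 6. An Algorithm for Typical Signals

### 6.1. Staged Truncation

The algorithm runs in stages indexed by $q=q_0,2q_0,4q_0,\dots$, where $q_0=C_0\gamma^{-1}\log^2(e/\gamma)$. Stage $q$ uses the parameters
$$
b=q^{-2},\qquad R=2\sqrt q,\qquad r=\lceil3\gamma^{-1}\log q\rceil .
$$
We take the absolute constant $C_0$ large. In particular, since $q/\log^2q$ increases for $q\ge e^2$, we can arrange that
$$
q^{30r}\le e^{q/16}\quad\text{and}\quad r+1\le q\qquad\text{for all }q\ge q_0. \tag{4}
$$

At stage $q$, call distinct indices $l,m$ adjacent if $|P_{lm}|\ge q^{-7}$. Let $B(l,s)$ be the ball of radius $s$ in this graph. Every row of $P$ has Euclidean norm at most one, so each index has at most $q^{14}$ neighbors and
$$
|B(l,s)|\le q^{15s}. \tag{5}
$$

For each $k\in\{1,2,4,\dots\}$, fix a maximal family of disjoint $\eta$-defects of size at most $k$, and let $U_k$ be its union. Then $|U_k|\le k\,n_\eta(k)$. For a set $B$, let $\kappa(B)$ be the least such $k$ with $B\cap U_k\neq\emptyset$, or $\infty$ if there is none. By maximality,
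$$
S\subseteq B,\quad |S|\le\kappa(B)/2\quad\Longrightarrow\quad\|D_S\|\le\eta. \tag{6}
$$
Enlarging $B$ cannot increase $\kappa(B)$. Put $\kappa_q(l)=\kappa(B(l,2r))$, which is nonincreasing in $q$, and define the thresholds
$$
[a_j]_l=b+\eta^jR\sqrt{2/\kappa_q(l)},\qquad j=0,\dots,r .
$$
Finally, let $\operatorname{clip}(u,a)$ project each entry $[u]_l$ onto $\{z\in\mathbb F:|z|\le[a]_l\}$.

**Algorithm 1 (Staged truncation).**

1. Set $x\leftarrow\operatorname{clip}(D^Hy,\sqrt{q_0})$ and $u\leftarrow D^Hy-x$.
2. For $q=q_0,2q_0,4q_0,\dots$, until $u=0$:
   - Set $u_0=u$. For $j=0,\dots,r$, set $e_j=u_j-\operatorname{clip}(u_j,a_j)$ and $u_{j+1}=Pe_j$.
   - Set $x^{(q)}=\sum_{j=0}^r\operatorname{clip}(u_j,a_j)$ and $u^{(q)}=e_r$.
   - Update $x\leftarrow x+x^{(q)}$ and $u\leftarrow u^{(q)}$.

Since $DP=D$, every stage preserves the identity $y=D(x+u)$. A stage with input zero has output zero, so we may regard $x^{(q)}$ and $u^{(q)}$ as defined for all stages. The following lemma is proved in Appendix A.

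**Lemma 5 (One stage).** *For every stage $q$ and every index $i$:*

*(i)* $\;|[x^{(q)}]_i|\le q^{-1}+\gamma^{-1}\sqrt{8q/\kappa_q(i)}$;

*(ii)* $\;\Pr\{[u^{(q)}]_i\ne0\}\le e^{-q}$;

*(iii)* $\;\Pr\{|[x^{(q)}]_i|>q^{-1}\}\le e^{-q/4}$.

### 6.2. Staged Truncation Under the UP

If $D$ satisfies $\mathrm{UP}(\eta,k)$, we may replace $\kappa$ by the constant $2k$, because the proof of Lemma 5 uses only (6) and the monotonicity of $\kappa$. The thresholds are then the same at all coordinates, and neither the graph nor the defects have to be computed.

Given $0<p<1$, run only the stages with $q<2\log(N/p)$. By Lemma 5 and a union bound, with probability at least $1-p$ the result satisfies
$$
Dx=y,\qquad\|x\|_\infty\le\frac C\gamma\left(1+\sqrt{\frac{\log(N/p)}k}\right).
$$
This takes $O\bigl(\gamma^{-1}(\log\log(3N/p))^2\bigr)$ multiplications by $D$ and $D^H$, so fast transforms give a nearly linear running time.

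## 7. Conclusions

Typical signals need the UP only on supports of logarithmic size, and they tolerate exponentially many disjoint defects of each size. This condition is necessary once the conclusion is required to survive small perturbations of the frame.

We have not determined the optimal dependence on $1-\eta$, which matters at very low redundancy. Nor do our bounds determine the order of $K_{\mathrm t}$ for every individual unperturbed frame, or the exact location of the transitions observed in [1].

## Appendix A. Proof of Lemma 5

Part (i) follows by summing the thresholds and using $(r+1)b\le1/q$. For the other parts we use three standard facts about a real Lipschitz function $f$ of a standard Gaussian vector [12, 13]:

- **(G1)** $\operatorname{Var}f\le\mathbb E\|\nabla f\|_2^2$.
- **(G2)** $\|f-\mathbb Ef\|_{L^s}\le C\sqrt s\,\bigl\|\|\nabla f\|_2\bigr\|_{L^s}$ for $s\ge2$.
- **(G3)** If $f$ is $1$-Lipschitz with median $m$, then $\Pr\{f>m+t\}\le e^{-t^2/2}$.

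The maps $P$ and $u\mapsto u-\operatorname{clip}(u,a)$ are odd and $1$-Lipschitz, and the thresholds are deterministic. Hence all the vectors $u_j$ and $e_j$ are odd $1$-Lipschitz functions of $y$. In particular, they have mean zero.

We argue by induction over the stages. The input of stage $q$ satisfies
$$
\Pr\{[u_0]_l\ne0\}\le e^{-q/2}\qquad\text{for all }l. \tag{7}
$$
For $q=q_0$, this holds because the entries of $D^Hy$ are Gaussian with variance at most one. For later stages, it is part (ii) for the preceding stage.

### A.1. Large Entries Remain Rare

Let $f$ be the real or imaginary part of $\sum_m\beta_m[e_j]_m$, with deterministic $\beta_m$. If $|[u_j]_m|<b$ at some point $y$, then $[e_j]_m$ vanishes near that point. By the Cauchy–Schwarz inequality, almost everywhere,
$$
\|\nabla f\|_2^2\le\sum_m|\beta_m|^2\,\mathbf 1\{|[u_j]_m|\ge b\}. \tag{8}
$$

Put $p_j=\max_m\Pr\{|[u_j]_m|>b/2\}$. Applying (8) and (G1) with $\beta_m=P_{lm}$ gives $\mathbb E|[u_{j+1}]_l|^2\le2p_j$. By Chebyshev's inequality, $p_{j+1}\le8q^4p_j\le q^5p_j$. Together with (4) and (7), this yields
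$$
p_j\le q^{5r}e^{-q/2}\le e^{-q/4},\qquad 0\le j\le r. \tag{9}
$$

### A.2. Distant Coordinates Contribute Little

Define
$$
f_{j,l}=\sum_{m\notin B(l,1)}P_{lm}[e_j]_m .
$$
Let $\psi(z)$ equal $0$ for $|z|\le b/2$, equal $1$ for $|z|\ge b$, and be affine in $|z|$ in between. By (8), the gradients of the real and imaginary parts of $f_{j,l}$ are bounded in norm by
$$
H=\Bigl(\sum_{m\notin B(l,1)}|P_{lm}|^2\,\psi([u_j]_m)^2\Bigr)^{1/2}.
$$
By (9), $\mathbb EH\le e^{-q/8}$. Every $P_{lm}$ in this sum has modulus below $q^{-7}$, so $H$ is Lipschitz with constant $2q^{-7}/b=2q^{-5}$.

Apply (G2) with $s=2q$, first to $H$ and then to the real and imaginary parts of the centered variable $f_{j,l}$. For $C_0$ large, this gives
$$
\|f_{j,l}\|_{L^{2q}}\le C\sqrt q\,\bigl(e^{-q/8}+q^{-9/2}\bigr)\le\frac b{4e}.
$$
Markov's inequality now shows that $\Pr\{|f_{j,l}|>b/4\}\le e^{-2q}$.

Fix an index $i$ and write $B_j=B(i,r-j)$, so that $B_0\supseteq\dots\supseteq B_r=\{i\}$. Let $\mathcal F$ be the event that $|f_{j,l}|\le b/4$ for all $j<r$ and all $l\in B_0$. By (4) and (5), $|B_0|\le e^{q/32}$, and hence
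$$
\Pr(\mathcal F^c)\le r\,e^{q/32}e^{-2q}\le e^{-3q/2}. \tag{10}
$$

### A.3. Local Contraction

The local norm $T=\|(u_0)_{B_0}\|_2$ is a $1$-Lipschitz function of $y$. By (7), it is nonzero with probability at most $e^{q/32-q/2}$, so its median is zero. With (G3), we obtain
$$
\Pr\{T>0\}\le e^{-q/3},\qquad\Pr\{T>R\}\le e^{-2q}. \tag{11}
$$

We claim that on $\mathcal F\cap\{T\le R\}$ there are vectors $v_0,\dots,v_r$ with
$$
\|v_j\|_2\le\eta^jT,\qquad|[u_j-v_j]_l|\le b/2\quad\text{for all }l\in B_j. \tag{12}
$$
Take $v_0=(u_0)_{B_0}$. Given $v_j$ with $j<r$, let $z=(e_j)_{B_j}$, and let $S$ be the support of $z$.

For $l\in B_0$ we have $B_0\subseteq B(l,2r)$, and therefore $\kappa_q(l)\le\kappa(B_0)$. For $l\in S$, the entry $[u_j]_l$ exceeds its threshold in modulus, so (12) gives
$$
|[v_j]_l|>\frac b2+\eta^jR\sqrt{\frac2{\kappa(B_0)}},\qquad|[z]_l|\le|[v_j]_l| .
$$
Since $\|v_j\|_2\le\eta^jT\le\eta^jR$, it follows that
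$$
|S|\le\kappa(B_0)/2,\qquad\|z\|_2\le\eta^jT,\qquad\|z\|_1\le2R^2/b=8q^3 .
$$

Set $v_{j+1}=Pz$. By (6), $\|v_{j+1}\|_2=\|Dz\|_2\le\eta^{j+1}T$. If $l\in B_{j+1}$, then $B(l,1)\subseteq B_j$, so $z$ and $e_j$ agree on $B(l,1)$. Consequently,
$$
|[u_{j+1}-v_{j+1}]_l|=\Bigl|f_{j,l}-\sum_{m\notin B(l,1)}P_{lm}[z]_m\Bigr|\le\frac b4+8q^{-4}\le\frac b2 .
$$
This proves (12).

Since $\eta^r\le e^{-\gamma r}\le q^{-3}$, the case $j=r$ gives
$$
|[u_r]_i|\le2q^{-5/2}+b/2\le b .
$$
Thus $[e_r]_i=0$ on $\mathcal F\cap\{T\le R\}$. By (10) and (11), this event fails with probability at most $e^{-3q/2}+e^{-2q}\le e^{-q}$, which proves (ii).

On $\mathcal F\cap\{T=0\}$, (12) gives $|[u_j]_i|\le b/2$ for all $j\le r$, and hence $|[x^{(q)}]_i|\le1/q$. This event fails with probability at most $e^{-3q/2}+e^{-q/3}\le e^{-q/4}$, which proves (iii). ∎

## Appendix B. Proof of Theorem 1

By Lemma 5(ii), Algorithm 1 terminates almost surely and returns $x$ with $Dx=y$. Write $\Theta=\Theta_\eta(D)$, and call an index $i$ *exceptional* at stage $q$ if
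$$
\kappa_q(i)\le K_q:=\frac{q}{16(1+\Theta^2)} .
$$
Such an index lies within distance $2r$ of $U_k$ for some dyadic $k\le K_q$. We have $|U_k|\le ke^{\Theta^2k}$. By (4), (5), and the inequality $2t\le e^t$, the number of exceptional indices is at most
$$
e^{q/16}\cdot2K_q\,e^{\Theta^2K_q}\le e^{q/16+(1+\Theta^2)K_q}=e^{q/8}.
$$
By Lemma 5(iii), with probability at least $1-\sum_qe^{-q/8}>1/2$, every exceptional index at every stage satisfies $|[x^{(q)}]_i|\le1/q$. We work on this event.

Fix $i$. At the stages where $i$ is not exceptional, the ratio $q/\kappa_q(i)$ is below $16(1+\Theta^2)$. This ratio at least doubles from one stage to the next, because $\kappa_q(i)$ is nonincreasing. Summing Lemma 5(i) as a geometric series gives
$$
|[x]_i|\le\sqrt{q_0}+\sum_q\frac1q+\frac{\sqrt8}{\gamma}\cdot\frac{4\sqrt{1+\Theta^2}}{1-2^{-1/2}}\le\frac C\gamma(1+\Theta).
$$
This bounds the median of $\|y\|_D$. The norm $\|\cdot\|_D$ is $1$-Lipschitz, because $\|y\|_D\le\|D^Hy\|_\infty\le\|y\|_2$. By (G3), its mean exceeds its median by at most $\sqrt{\pi/2}$. ∎

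## Appendix C. Proof of Theorem 3

### C.1. Selecting Weakly Interacting Defects

Let $k$ attain the maximum in Definition 2, and put $n=n_\eta(k)$. The full index set is a defect, so $\Theta_\eta(D)>0$ and $n\ge1$. Choose unit vectors $h_1,\dots,h_n$ with disjoint supports of size at most $k$ and with $\|Dh_\alpha\|_2>\eta$.

Let $\sigma^2=1-\eta^2$, so that $\gamma\le\sigma^2\le\min\{2\gamma,7/16\}$. The Gram matrix $G$ of the vectors $Qh_\alpha$ satisfies $0\preceq G\preceq I$. Hence
$$
\sum_\beta|G_{\alpha\beta}|^2\le G_{\alpha\alpha}\le\sigma^2 .
$$

Put $s=\max\{1,\lfloor\sigma\sqrt n\rfloor\}$. If $s\ge2$, a uniformly random set $J$ of $s$ indices satisfies
$$
\mathbb E\sum_{\alpha\ne\beta\in J}|G_{\alpha\beta}|^2\le(s/n)^2\,n\sigma^2\le\sigma^4 .
$$
There is therefore a set $J$ of size $s$ whose principal submatrix satisfies $\|G_{JJ}\|\le2\sigma^2\le7/8$. This is also true when $s=1$.

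Since $s\ge\sigma\sqrt n/2$, we have $1+n\le4(1+s)^2/\gamma$. It follows that
$$
\sqrt{\frac{\log(1+s)}k}\ge\frac{c\,\Theta_\eta(D)}{\sqrt{\log(e/\gamma)}} . \tag{13}
$$
Also, because $\|h_\alpha\|_1\le\sqrt k$, every $x$ satisfies
$$
\|x\|_\infty\ge k^{-1/2}\max_{\alpha\in J}|\langle x,h_\alpha\rangle|. \tag{14}
$$

### C.2. Perturbed Frames

Let $E$ be the span of $\{h_\alpha:\alpha\in J\}$. Every $h\in E$ satisfies $\|h-Ph\|_2\le\sqrt2\sigma\|h\|_2$. Thus $PE$ has the same dimension as $E$, and their largest principal angle $\theta$ satisfies $\sin\theta\le\sqrt2\sigma$.

Rotating in the mutually orthogonal planes of principal vectors [15] gives a unitary $W$ with $W(PE)=E$ and
$$
\|W-I\|=2\sin(\theta/2)\le\sqrt2\sin\theta\le2\sigma\le3\sqrt\gamma .
$$
The frame $D'=DW^H$ is Parseval and satisfies $\|D'-D\|\le3\sqrt\gamma$. The range of $D'^H$ contains $E$, so the vectors $D'h_\alpha$, $\alpha\in J$, are orthonormal.

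If $D'x=y$, then the numbers $\langle x,h_\alpha\rangle=\langle y,D'h_\alpha\rangle$, $\alpha\in J$, are $s$ independent standard Gaussians. Their expected maximum modulus is at least $c\sqrt{\log(1+s)}$. Now (13) and (14) prove (i).

### C.3. Stable Encoders

Let $x(y)$ be $L$-Lipschitz with $Dx(y)=y$. Replacing it by $(x(y)-x(-y))/2$ preserves these properties and does not increase $\mathbb E\|x(y)\|_\infty$. We may therefore assume that it is odd. For $\alpha\in J$,
$$
\langle x(y),h_\alpha\rangle=\langle y,Dh_\alpha\rangle+\langle x(y),Qh_\alpha\rangle .
$$
The vectors $Dh_\alpha$ have Gram matrix $I-G_{JJ}\succeq I/8$. Hence the first terms have expected maximum modulus at least $c\sqrt{\log(1+s)}$.

The second terms are centered and $L\sigma$-Lipschitz. By (G2), their expected maximum modulus is at most $CL\sigma\sqrt{\log(1+s)}$. If $L\sqrt\gamma$ is at most a sufficiently small absolute constant, this is at most half of the preceding lower bound. Then (13) and (14) prove (ii). ∎
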